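\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\overset{\rm d}{=}}

\begin{document}

\begin{center}
{\bfseries\Large A conservation law for the Lyapunov exponents\\[2pt] of shifted isotropic random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Let $X$ be a real $N\times N$ random matrix, $N\ge2$, with a finite logarithmic moment and a distribution invariant under orthogonal multiplication on one side. We show that the Lyapunov exponents of products of independent copies of $I_N+X$ satisfy $\mu_1+\cdots+\mu_{N-1}\ge0$, with equality whenever $\|X\|\le1$ almost surely. If $X$ is invertible with positive probability, there is no other case of equality. The proof rests on an extension of Newton's shell theorem from lengths to volumes of parallelotopes, valid for real, complex and quaternion entries. In the real case no other linear relation between the exponents holds for all isotropic contractions. We also classify the products of powers of Gram--Schmidt lengths which are conserved in mean by all strict isotropic contractions. For a multiple of a real standard Gaussian matrix the sum is positive, and it is evaluated for every $N$ as a single integral involving the incomplete gamma function.
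\end{abstract}

\section{Introduction}

Take independent copies $X_1,X_2,\dots$ of a real $N\times N$ random matrix $X$, with $N\ge 2$, and form
\begin{equation}\label{P}
P_n=(I_N+X_n)\cdots(I_N+X_1).
\end{equation}
We write $\langle\cdot\rangle$ for an average and $\|\cdot\|$ for the operator norm, and assume throughout that $\langle\log^+\|X\|\rangle<\infty$. The Lyapunov exponents $\mu_1\ge\cdots\ge\mu_N\ge-\infty$ of (\ref{P}) then exist, and
$$
L_k:=\mu_1+\cdots+\mu_k
$$
is the growth rate of $k$-dimensional volumes. Its sign tells us whether the noise makes such volumes grow or shrink. We will consider noise which is isotropic, meaning that
\begin{equation}\label{iso}
X\eqd UX\qquad\text{for every fixed orthogonal matrix }U.
\end{equation}
Transposing (\ref{P}) only reverses the order of independent, identically distributed factors. Statements about the exponents therefore apply equally when $X\eqd XU$, and in particular to the Gaussian, beta type I and beta type II ensembles with isotropic rows of Forrester and Zhang \cite{FZ}.

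The simplest case is $N=2$, $k=1$. For a fixed vector $v\neq0$ the direction of $Xv$ is uniform, so Jensen's formula gives
\begin{equation}\label{Jensen}
\langle\log|v+Xv|\rangle=\langle\log\max(|v|,|Xv|)\rangle .
\end{equation}
For $X=G/c$, with $G$ a standard Gaussian matrix, this leads to the evaluation of Zanon and Derrida \cite{ZD},
\begin{equation}\label{ZD}
\mu_1=\frac12\int_{c^2/2}^\infty\frac{e^{-u}}{u}\,du .
\end{equation}
For general $N$ and $X=G/c$, it was shown in \cite{FZ} that $L_k$ can be expressed through a hypergeometric function of matrix argument, with leading term $k(N-k-1)/2c^2$ for large $c$. The same leading behaviour was obtained by Bednarski and Quas \cite{BQ} for Gaussian perturbations of any orthogonal cocycle. Forrester and Zhang noticed that for $k=N-1$ the whole asymptotic series is zero, and took this as a sign of exponential decay.

We ask whether this cancellation is special to the Gaussian, and what becomes of it when the other isotropic ensembles are shifted by the identity. In general $I_N+X$ is invariant under neither multiplication nor conjugation by orthogonal matrices. The reduction of $L_k$ to an average over one factor \cite{CN,Ne,ZD}, on which the results just quoted depend, is then lost. Nevertheless, for every isotropic $X$,
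\begin{equation}\label{main}
0\le\mu_1+\cdots+\mu_{N-1}\le\sum_{j=1}^{N-1}\langle\log^+\tau_j(X)\rangle,
\end{equation}
where $\tau_1\ge\tau_2\ge\cdots$ denote singular values. Moreover, if $X$ is invertible with positive probability, then
\begin{equation}\label{main2}
\mu_1+\cdots+\mu_{N-1}=0\quad\Longleftrightarrow\quad\|X\|\le1\ \text{ almost surely}.
\end{equation}
Neither a density nor any independence within $X$ is required. For example, when $X$ is a beta type I matrix divided by $c$, the sum is zero for $c\ge\sqrt N$ and positive for $c<\sqrt N$, whatever the parameters of the rows.

Behind (\ref{main}) is a matrix form of (\ref{Jensen}). For real $N\times(N-1)$ matrices $A,B$, with $A$ of full rank, and for $U$ Haar distributed,
\begin{equation}\label{main3}
\big\langle\log\det\big((A+UB)^T(A+UB)\big)\big\rangle\ge\log\det(A^TA),
\end{equation}
with equality precisely when $B^TB\le A^TA$ as quadratic forms.

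In Section \ref{s2} we prove (\ref{main3}) as one case of a shell theorem for any number of columns and for real, complex or quaternion entries (Proposition \ref{shell}). Its infinitesimal and rank one predecessors are discussed in Remark \ref{prior}. The main result, Proposition \ref{signs} in Section \ref{s3}, contains (\ref{main}) and (\ref{main2}). Section \ref{s4} gives the associated martingales, classifies the conserved power functions, and shows that the linear relation in (\ref{main2}) is the only one of its kind. In Section \ref{s5} we return to the Gaussian case and extend (\ref{ZD}) to all $N$. This proves the exponential decay anticipated in \cite{FZ} and gives its exact form.

\section{A shell theorem for parallelotopes}\label{s2}
\subsection{Distribution of the volume}

Let $\F=\R,\mathbb C,\mathbb H$, with $\beta=1,2,4$ respectively. Scalars act on vectors from the right, and $\F^N$ is a real Euclidean space with $x\cdot y={\rm Re}\,x^\dagger y$. The word unitary refers to $O(N)$, $U(N)$ or $Sp(N)$ as appropriate, and (\ref{iso}) is understood accordingly. For an $N\times k$ matrix $A$, $1\le k\le N$, let $\Vol A=(\det A^\dagger A)^{1/2}$. This is the product of the $k$ singular values of $A$, and also the product of the $k$ Gram--Schmidt lengths of its columns. It satisfies $\Vol(AR)=\Vol A\,\Vol R$ for square $R$. A $k$-frame is an $N\times k$ matrix with orthonormal columns. We set
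$$
m=m_k=\beta(N-k+1).
$$

Suppose that $A$ has rank $k$, put $R=(A^\dagger A)^{1/2}$, and let $B$ be any $N\times k$ matrix. Write the singular value decomposition of $BR^{-1}$ as $U_0DS^\dagger$, where $U_0$ is a $k$-frame and $D={\rm diag}(d_1,\dots,d_k)$. Then
$$
(A+UB)R^{-1}S=AR^{-1}S+UU_0D,
$$
and $AR^{-1}S$ is a $k$-frame. Taking $U$ Haar distributed, and multiplying on the left by an independent Haar matrix, we obtain
\begin{equation}\label{red}
\frac{\Vol(A+UB)}{\Vol A}\eqd\mathcal V(d):=\Vol[v_1+d_1u_1,\dots,v_k+d_ku_k].
\end{equation}
Here $[v_1,\dots,v_k]$ and $[u_1,\dots,u_k]$ are independent, uniformly distributed $k$-frames. The law of $\mathcal V(d)$ is symmetric in $d_1,\dots,d_k$, and the condition $B^\dagger B\le A^\dagger A$ is equivalent to $\max_j d_j\le1$.

The columns in (\ref{red}) are dependent. Given the others, the last one is not isotropically distributed about its mean, so the classical shell theorem does not apply to it. The next result restores the isotropy at the level of the distribution of the volume.

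\begin{proposition}\label{flight}
Fix $d_1,\dots,d_{k-1}\ge0$. There are random variables $W>0$ and $z_1,\dots,z_{k-1}\in\F$ such that, for every $d_k\ge0$,
\begin{equation}\label{fl}
\mathcal V(d)\eqd W\,|a\xi+d_kb\eta|,
\end{equation}
where $a,b\ge0$ are given by
\begin{equation}\label{ab}
a^2=1-\sum_{j<k}d_j^2|z_j|^2,\qquad b^2=1-\sum_{j<k}|z_j|^2,
\end{equation}
and $\xi,\eta$ are uniform on the unit sphere of $\R^m$, independent of each other and of $(W,z)$. If $d_1=\cdots=d_{k-1}=0$, then $W=a=1$ and $b^2\eqd{\rm Beta}[m/2,\beta(k-1)/2]$. (A beta variable with second parameter zero equals $1$.)
\end{proposition}

\begin{proof}
We first show that, for real $m\times m$ matrices $P,Q$ and a further independent uniform unit vector $\omega$,
\begin{equation}\label{ell}
|P\xi+Q\eta|\eqd\big|\,|P^T\omega|\,\xi+|Q^T\omega|\,\eta\,\big|.
\end{equation}
Write a standard Gaussian vector in $\R^m$ as $\rho\omega$, with the length $\rho$ independent of $\omega$, and let $J(t)=\langle e^{it\xi_1}\rangle$. Then
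$$
\big\langle e^{-t^2|P\xi+Q\eta|^2/2}\big\rangle
=\big\langle e^{it\rho\,\omega\cdot(P\xi+Q\eta)}\big\rangle
=\big\langle J(t\rho|P^T\omega|)\,J(t\rho|Q^T\omega|)\big\rangle .
$$
For scalar matrices this reads $\langle e^{-t^2|p\xi+q\eta|^2/2}\rangle=\langle J(t\rho p)J(t\rho q)\rangle$. Put $p=|P^T\omega|$, $q=|Q^T\omega|$ in the latter and average over $\omega$. The squares of the two sides of (\ref{ell}) are seen to have the same Laplace transform, which proves (\ref{ell}).

Let $Y'$ consist of the first $k-1$ columns in (\ref{red}), and set $W=\Vol Y'$ (with $W=1$ for $k=1$). The pairs of $(k-1)$-frames form a connected real analytic manifold, since $k-1<N$. On it $W^4$ is analytic, and is nonzero when $u_j=v_j$ for all $j<k$. Hence $W>0$ almost surely.

Condition on $u_j,v_j$ for $j<k$. Let $T$ be the orthogonal complement of the column space of $Y'$, and let $\Pi$ be the projection onto $T$, so that
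$$
\mathcal V(d)=W\,|\Pi v_k+d_k\Pi u_k|.
$$
The vectors $v_k,u_k$ are independent and uniform on the unit spheres of $T_v=\{v_1,\dots,v_{k-1}\}^\perp$ and $T_u=\{u_1,\dots,u_{k-1}\}^\perp$, the complements being taken over $\F$. The spaces $T,T_v,T_u$ all have real dimension $m$. We may therefore apply (\ref{ell}) with $P=\Pi|_{T_v}$, $Q=d_k\Pi|_{T_u}$ and $\omega$ uniform on the unit sphere of $T$. The transposes of $\Pi|_{T_v}$ and $\Pi|_{T_u}$ are the projections from $T$ to $T_v$ and $T_u$. This gives (\ref{fl}) with
$$
a^2=1-\sum_{j<k}|v_j^\dagger\omega|^2,\qquad b^2=1-\sum_{j<k}|u_j^\dagger\omega|^2 .
$$
Put $z_j=u_j^\dagger\omega$. Since $\omega\in T$, we have $v_j^\dagger\omega=-d_jz_j$, and (\ref{ab}) follows.

If $d_1=\cdots=d_{k-1}=0$, then $\omega$ is independent of $T_u$. Thus $b$ is the length of the projection of a unit vector onto a uniformly distributed subspace of dimension $N-k+1$ over $\F$, which gives the stated beta law.
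\end{proof}

\subsection{The mean value property}

Normalise the Newtonian potential in $\R^m$ as
$$
h_m(r)=\frac{r^{2-m}-1}{2-m}\quad(m\ne2),\qquad h_2(r)=\log r.
$$
It is strictly increasing and vanishes at $r=1$. Newton's shell theorem, which is also true for $m=1$, states that
\begin{equation}\label{Newton}
\langle h_m(|p\xi+q\eta|)\rangle=h_m(\max(p,q)),\qquad p,q\ge0 .
\end{equation}
Define
$$
\phi_k(d)=\langle h_m(\mathcal V(d))\rangle,\qquad\psi_k(d)=\langle\log\mathcal V(d)\rangle .
$$
Both exist in $[-\infty,\infty)$, because $\mathcal V(d)$ is bounded.

\begin{proposition}\label{shell}
The function $\phi_k$ is nonnegative and nondecreasing in each variable, and it vanishes if and only if $\max_jd_j\le1$. Thus, for $N\times k$ matrices $A,B$ with $A$ of rank $k$, and $U$ Haar distributed,
\begin{equation}\label{sh}
\big\langle h_m(\Vol(A+UB))\big\rangle\ge h_m(\Vol A),
\end{equation}
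with equality if and only if $B^\dagger B\le A^\dagger A$. For $m=2$ we have in addition
\begin{equation}\label{up}
\phi_k(d)\le\sum_{j=1}^k\log^+d_j .
\end{equation}
\end{proposition}

\begin{proof}
Combining (\ref{fl}) and (\ref{Newton}) gives
\begin{equation}\label{max}
\phi_k(d)=\big\langle h_m\big(W\max(a,d_kb)\big)\big\rangle .
\end{equation}
The law of $(W,a,b)$ does not involve $d_k$. So $\phi_k$ is nondecreasing in $d_k$, and by symmetry in each variable. As $\phi_k(0)=0$, it is nonnegative.

If all $d_j\le1$, then (\ref{ab}) shows that $d_kb\le b\le a$. By (\ref{max}), $d_k$ can be replaced by zero without changing $\phi_k$. Doing this for each variable in turn gives $\phi_k(d)=0$. If instead some $d_j$ exceeds $1$, say $d_k$, then
$$
\phi_k(d)\ge\phi_k(0,\dots,0,d_k)=\langle h_m(\max(1,d_kb))\rangle>0,
$$
since the support of the beta variable $b^2$ contains $1$. The statement (\ref{sh}) now follows from (\ref{red}) and the identity $h_m(rs)=h_m(r)+r^{2-m}h_m(s)$.

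For $m=2$, (\ref{max}) shows that replacing $d_k$ by $\min(d_k,1)$ lowers $\phi_k$ by at most $\log^+d_k$. After this has been done in every variable the value is zero, which proves (\ref{up}).
\end{proof}

\begin{corollary}\label{logs}
For $m\ge2$, $\mathcal V(d)>0$ almost surely, and $\psi_k$ is nonnegative and nondecreasing in each variable. For $m>2$, $\psi_k(d)>0$ whenever $d\ne0$. For $m=1$, $\psi_k(d)<0$ whenever $0<\max_jd_j\le1$.
\end{corollary}

\begin{proof}
We have $\log r\ge h_m(r)$ for $m>2$ and $\log r\le h_1(r)$, in both cases with equality only at $r=1$. For $d\ne0$ the variable $\mathcal V(d)$ is not almost surely $1$, since it is continuous in the frames and equals $\prod_j(1+d_j)$ when they coincide. Together with Proposition \ref{shell}, this gives all the signs, and $\psi_k>-\infty$ forces $\mathcal V(d)>0$ almost surely. Monotonicity follows from (\ref{fl}), because $\log|x|$ is subharmonic on $\R^m$ for $m\ge2$, and so its spherical means are nondecreasing in the radius.
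\end{proof}

\begin{remark}\label{prior}
The function $(\Vol A)^{2-m}$ is a known matrix analogue of the Newtonian kernel. It occurs in the Kelvin transform for multi-harmonic polynomials \cite{Cl}, and $h_m(\Vol A)$ gives the determinantal local martingales of Wishart processes \cite{Br}. For $\beta=1$, $m>2$ it is the shrinkage prior of Matsuda and Komaki \cite{MK}. Matsuda and Strawderman \cite[Cors.~4.12, 4.13]{MS} proved that this prior is matrix superharmonic, which is the inequality (\ref{sh}) for $B$ of rank one, and that its matrix Laplacian vanishes at matrices of full rank. Iterating their inequality covers sums of independent isotropic perturbations of rank one, such as those arising from independent isotropic columns. Proposition \ref{flight} is what allows one rotation to act on a matrix $B$ of arbitrary rank and size, and it supplies the exact condition for equality.
\end{remark}

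\section{Sums of Lyapunov exponents}\label{s3}
\subsection{General isotropic noise}

Let $S_k(M)=\tau_1(M)\cdots\tau_k(M)$. By the subadditive ergodic theorem,
$$
L_k=\lim_{n\to\infty}\frac1n\langle\log S_k(P_n)\rangle .
$$
Note that $m_k=2$ in just two cases, $(\beta,k)=(1,N-1)$ and $(2,N)$, and that $m_k=1$ only for $(\beta,k)=(1,N)$. We call $X$ nondegenerate if it is invertible with positive probability.

\begin{proposition}\label{signs}
Let $X$ be isotropic, with $\langle\log^+\|X\|\rangle<\infty$.
\begin{itemize}
\item[(i)] If $m_k>2$, then $L_k\ge0$, and $L_k>0$ if $X$ is nondegenerate.
\item[(ii)] If $m_k=2$, then $0\le L_k\le\sum_{j=1}^k\langle\log^+\tau_j(X)\rangle$. In particular, $L_k=0$ if $\|X\|\le1$ almost surely. For nondegenerate $X$ the converse holds.
\item[(iii)] If $m_k=1$, $\|X\|\le1$ almost surely, and $X$ is not almost surely zero, then $-\infty\le L_k<0$.
\end{itemize}
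\end{proposition}

\begin{proof}
By isotropy, $X$ may be replaced by $UX$ with $U$ an independent Haar matrix. So for a $k$-frame $V$, (\ref{red}) gives
\begin{equation}\label{f}
f_k(V):=\big\langle\log\Vol((I_N+X)V)\big\rangle=\big\langle\psi_k(\tau_1(XV),\dots,\tau_k(XV))\big\rangle .
\end{equation}
This depends only on the span of $V$. For $k=N$ it equals $L_N$, by multiplicativity of the determinant. Part (iii), and the complex case of (ii), thus follow from Corollary \ref{logs} and Proposition \ref{shell}.

Now suppose $m_k\ge2$. For each $V$, the matrix $(I_N+X)V$ has rank $k$ almost surely by Corollary \ref{logs}. Hence, for $V_0$ independent of the $X_n$, the spans $V_n$ of $P_nV_0$ form a Markov chain on the Grassmannian, and
\begin{equation}\label{chain}
\langle\log\Vol(P_nV_0)\rangle=\sum_{j=0}^{n-1}\langle f_k(V_j)\rangle .
\end{equation}
For every $M$ and every $k$-frame $V$ we have $\Vol(MV)\le S_k(M)$. In the other direction, for uniformly distributed $V$,
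$$
\langle\log\Vol(MV)\rangle_V\ge\log S_k(M)-C,
$$
with $C$ independent of $M$. To see this, take $M$ diagonal with decreasing nonnegative entries and delete the last $N-k$ rows. This gives $\Vol(MV)\ge S_k(M)\Vol V_{\rm top}$, where $V_{\rm top}$ is the upper $k\times k$ block. The logarithm of $\Vol V_{\rm top}$ is integrable, since $\Vol V_{\rm top}\eqd\Vol G_{\rm top}/\Vol G$ for a Gaussian $N\times k$ matrix $G$.

It follows from (\ref{chain}) and these two bounds that
\begin{equation}\label{sand}
\inf_Vf_k(V)\le L_k\le\sup_Vf_k(V),\qquad L_k\ge\int f_k\,d\pi,
\end{equation}
where $\pi$ is any stationary distribution of the chain. We also have $\tau_N(X)\le\tau_j(XV)\le\tau_j(X)$ for $j\le k$. The lower bound and Corollary \ref{logs} give $L_k\ge\langle\psi_k(\tau_N(X),\dots,\tau_N(X))\rangle$, which proves (i) and the first inequality in (ii). The upper bound and (\ref{up}) prove the second inequality in (ii).

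It remains to prove the converse in (ii) for $\beta=1$, $k=N-1$. The chain now moves on the compact, connected space of hyperplanes. The span of $(I_N+M)V$ is continuous in $(M,V)$ wherever the rank is full. By dominated convergence the chain is Feller, and so it has a stationary distribution $\pi$. Continuity also gives the following property of the support $\mathcal S$ of $\pi$: if $V\in\mathcal S$, if $M$ lies in the support of the law of $X$, and if $(I_N+M)V$ has full rank, then its span lies in $\mathcal S$.

We claim that $\mathcal S$ is open. By nondegeneracy and isotropy, the support of the law of $X$ contains $UB$ for some invertible $B$ and all $U\in O(N)$. Let the frame $V$ span a hyperplane in $\mathcal S$, with unit normal $\nu$. Let $\nu'$ be any unit vector such that
\begin{equation}\label{near}
|V^T\nu'|<\min(1,\tau_N(B)).
\end{equation}
The map $(BV)^T:\R^N\to\R^{N-1}$ has a one-dimensional kernel, and its $N-1$ singular values are at least $\tau_N(B)$. The equation $(BV)^Tw=-V^T\nu'$ therefore has a solution of length less than $1$. By adding an element of the kernel we obtain a solution with $|w|=1$.

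Choose frames $V',V''$ spanning the hyperplanes orthogonal to $\nu'$ and $w$, and set $U=\nu'w^T+V'O(V'')^T$, where $O$ is a diagonal matrix of signs. Then $U\in O(N)$, and
$$
(\nu')^T(I_N+UB)V=0,\qquad (V')^T(I_N+UB)V=(V')^TV+O(V'')^TBV .
$$
By linearity in each row, the determinant of the last matrix has average $\det((V')^TV)=\pm\nu\cdot\nu'$ over the choices of $O$. This is nonzero by (\ref{near}). So for some $O$ the matrix $(I_N+UB)V$ has full rank, and it spans the hyperplane orthogonal to $\nu'$. That hyperplane lies in $\mathcal S$, which proves the claim.

Being open, closed and nonempty, $\mathcal S$ is the whole space. Whenever $\|X\|>1$, the hyperplanes with $\|XV\|>1$ form a nonempty open set, which therefore has positive $\pi$-measure. On this set the integrand in (\ref{f}) is positive, by Proposition \ref{shell}, and elsewhere it is zero. If $\|X\|>1$ with positive probability, Fubini's theorem gives $\int f_k\,d\pi>0$, and $L_k>0$ by (\ref{sand}).
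\end{proof}

Recall that the Kaplan--Yorke dimension \cite{KY} of a Lyapunov spectrum is $j+L_j/|\mu_{j+1}|$, where $j$ is the largest index with $L_j\ge0$, and that it is $N$ if $j=N$. Parts (ii) and (iii) have the following consequence.

\begin{corollary}
For real isotropic $X$ and $N\ge2$, the Kaplan--Yorke dimension of (\ref{P}) is at least $N-1$. It equals $N-1$ if $\|X\|\le1$ almost surely and $X$ is not almost surely zero.
\end{corollary}

\begin{remark}
Nondegeneracy cannot be dropped from the converse in (ii). Let $N=2$ and $X=\frac32ue_1^T$, with $u$ uniform on the unit circle. Then $I_2+X$ is triangular, with exponents $0$ and $\langle\log|1+\frac32u_1|\rangle=\log\frac34$, although $\|X\|=\frac32$.
\end{remark}

\begin{remark}
For $\beta=2$ the inequalities $L_k\ge0$ also follow from Herman's subharmonicity argument \cite{He} applied to $I_N+zX$. In that case Jensen's formula also gives $L_N=\langle\sum_j\log^+|\lambda_j|\rangle$, in terms of the eigenvalues of $X$. Both arguments use invariance under a scalar phase, which a real matrix does not have. Part (iii) shows that the inequality $L_N\ge0$ is in fact false for real matrices.
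\end{remark}

\subsection{Isotropic rows}

In the real ensembles of \cite{FZ} the rows are independent, and row $l$ has density proportional to one of
$$
e^{-|x|^2/2\sigma_l^2},\qquad(1-|x|^2)^{\nu_l/2-1}\ \ (|x|<1),\qquad(1+|x|^2)^{-(N+\omega_l)/2},
$$
with positive parameters. These are the Gaussian, beta type I and beta type II cases respectively.

\begin{corollary}
Let $N\ge2$, $c>0$, and consider products of the matrices $I_N+X/c$. In the beta type I case, $L_{N-1}=0$ for $c\ge\sqrt N$ and $L_{N-1}>0$ for $c<\sqrt N$. In the other two cases $L_{N-1}>0$ for all $c$. In the beta type II case, $L_{N-1}=O(c^{-\omega})$ as $c\to\infty$, where $\omega=\min_l\omega_l$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{signs}(ii) to $X^T/c$, which is almost surely invertible. For beta type I rows, $\|X\|^2\le{\rm Tr}\,X^TX\le N$, and $\|X\|$ is close to $\sqrt N$ when all rows are close to the same unit vector. Thus the essential supremum of $\|X\|$ is $\sqrt N$. In the other cases it is infinite. For beta type II rows, $\Pr(\|X\|>r)=O(r^{-\omega})$, and we use $\langle\log^+(\|X\|/c)\rangle=\int_c^\infty\Pr(\|X\|>r)\,dr/r$.
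\end{proof}

\section{Conserved quantities}\label{s4}
\subsection{Volumes}

Proposition \ref{shell} gives a conservation law in every dimension $k$, and this does not require the factors to be independent.

\begin{proposition}\label{mart}
Let $A_0$ be a fixed $N\times k$ matrix of rank $k$, and let $A_n=(O_n+X_n)A_{n-1}$. Suppose that $O_n$ is unitary and determined by the past, that the conditional law of $X_n$ given the past is isotropic, and that $\|X_n\|\le1$. Then $h_m(\Vol A_n)$ is a martingale.
\end{proposition}

\begin{proof}
Conditionally on the past, replace $X_n$ by $UX_n$, and apply the case of equality in (\ref{sh}) with $A=O_nA_{n-1}$ and $B=X_nA_{n-1}$. A loss of rank has positive probability only for $m=1$, and then $h_1(\Vol A_n)$ stays equal to $-1$. Each $h_m(\Vol A_n)$ is bounded above and has finite mean, so it is integrable.
\end{proof}

For example, let $F:\R^N\to\R^N$ be a $C^1$ map with $\|DF\|\le1$, and compose the maps $x\mapsto x+U_nF(x)$ with independent Haar matrices $U_n$. Then the logarithm of the area of a transported hypersurface element is a martingale, for every such $F$.

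For $m>2$, the conservation law fixes the exponent in the probability of a large contraction, independently of the law of the noise.

\begin{corollary}
Let $m=m_k>2$, let $V$ be a $k$-frame, and let $0<\epsilon<1$. For every $X$ satisfying (\ref{iso}),
$$
\Pr\big(\Vol(P_nV)\le\epsilon\text{ for some }n\big)\le\epsilon^{m-2}.
$$
If $X$ is also nondegenerate and $\|X\|\le\delta<1$, this probability is at least $((1-\delta)^k\epsilon)^{m-2}$.
\end{corollary}

\begin{proof}
By (\ref{sh}), $M_n=\Vol(P_nV)^{2-m}$ is a positive supermartingale with $M_0=1$. The upper bound is the maximal inequality.

Under the further assumptions, $M_1$ is bounded, has mean $1$, and is not constant. So $\langle M_1^{1/2}\rangle<1$ for each $V$, and by continuity its maximum $\theta$ over $V$ is less than $1$. Then $\langle M_n^{1/2}\rangle\le\theta^n$, and the martingale $M_n$ tends to zero almost surely. Stop it when the volume first falls to $\epsilon$ or below. One step multiplies the volume by at least $(1-\delta)^k$, so the stopped martingale is bounded by $((1-\delta)^k\epsilon)^{2-m}$. Its limit has mean $1$ and vanishes unless the stopping time is finite, which gives the lower bound.
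\end{proof}

\subsection{Classification}

There are further conserved quantities, involving several dimensions at once. For an invertible $N\times N$ matrix with QR decomposition $Y=QR$, and for $\gamma\in\R^N$, put
$$
H_\gamma(Y)=\prod_{j=1}^Nr_{jj}^{\gamma_j},\qquad\gamma_{N+1}:=0 .
$$

\begin{proposition}\label{class}
The identity $\langle H_\gamma((I_N+X)A)\rangle=H_\gamma(A)$ holds for all invertible $A$, and all $X$ satisfying (\ref{iso}) with ${\rm ess\,sup}\,\|X\|<1$, if and only if for each $j=1,\dots,N$
\begin{equation}\label{gam}
\gamma_j=\gamma_{j+1}\qquad\text{or}\qquad\gamma_j+\gamma_{j+1}=2-m_j .
\end{equation}
\end{proposition}

\begin{proof}
Write $H=H_\gamma$. For $v\in\F^N$, let $\Delta_vH(Y)$ be the Laplacian of $x\mapsto H(Y+xv^\dagger)$ at $x=0$, where $x\in\F^N$. Computing the volumes spanned by the leading columns gives
$$
H(I_N+xe_j^\dagger)=\prod_{l=j}^N\Big(|1+x_j|^2+\sum_{i>l}|x_i|^2\Big)^{(\gamma_l-\gamma_{l+1})/2}.
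$$
Hence
$$
c_j:=\Delta_{e_j}H(I_N)=\gamma_j(\gamma_j+\beta-2)+\beta\sum_{i>j}(\gamma_j-\gamma_i).
$$
With $c_{N+1}=0$, this gives $c_j-c_{j+1}=(\gamma_j-\gamma_{j+1})(\gamma_j+\gamma_{j+1}+m_j-2)$. So (\ref{gam}) is equivalent to the vanishing of all $c_j$. To see that it is necessary, take $A=I_N$ and $X=\epsilon ue_j^\dagger$, with $u$ a uniform unit vector. The average is then $1+\epsilon^2c_j/(2\beta N)+O(\epsilon^3)$.

Conversely, suppose that all $c_j=0$. The function $H$ is invariant under left multiplication by unitary matrices and under right multiplication by diagonal unitary matrices. The real quadratic form $v\mapsto\Delta_vH(I_N)$ is therefore invariant under diagonal unitary matrices, and so equals $\sum_jc_j|v_j|^2=0$. Since
$$
H(QR+xv^\dagger)=H(I_N+Q^\dagger x\,v^\dagger R^{-1})\,H(R),
$$
it follows that $\Delta_vH=0$ at every invertible matrix, for every $v$.

It is enough to treat $X=UB$, with $U$ Haar distributed and $B$ fixed, $\|B\|<1$. The function $g(t)=\langle H(A+tUBA)\rangle$ is real analytic on a neighbourhood of $[-1,1]$. Its derivative $g^{(p)}(0)$ is the value at $A$ of a constant coefficient differential operator applied to $H$. The symbol of this operator is
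$$
\Xi\mapsto\big\langle({\rm Re\,Tr}\,\Xi^\dagger UBA)^p\big\rangle,
$$
which is invariant under left multiplication of $\Xi$ by unitary matrices. By the first fundamental theorem of invariant theory \cite{We}, every polynomial with this invariance is a polynomial in the real components of $\Xi^\dagger\Xi$. These components are linear combinations of the forms $|\Xi v|^2$, and $|\Xi v|^2$ is the symbol of $\Delta_v$. For $p\ge1$ the operator is thus a polynomial without constant term in the $\Delta_v$, and it annihilates $H$. Hence $g$ is constant, and $g(1)=g(0)$ is the required identity.
\end{proof}

\begin{remark}
Solving (\ref{gam}) downwards from $j=N$ gives at most $2^N$ vectors $\gamma$. Taking the second alternative only at $j=k$ gives the power $2-m_k$ of the $k$-dimensional volume. For $\beta=1$, taking it at $j=N-1$ and $j=N$ shows that the $N$-dimensional volume divided by the square of the $(N-1)$-dimensional volume is conserved in mean. The expansion of an orbit average in invariant differential operators, used in the proof, is of Pizzetti type; see \cite{CK} for explicit formulas of this kind on Stiefel manifolds.
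\end{remark}

For the exponents themselves there is only one linear relation in each of the real and complex cases, and none in the quaternion case.

\begin{proposition}
Let $0<\delta<1$. Suppose that the constants $w_k$ satisfy $\sum_{k=1}^Nw_kL_k=0$ for every isotropic $X$ with $\|X\|\le\delta$. Then $w_k=0$ whenever $m_k\ne2$.
\end{proposition}

\begin{proof}
Take $X=\epsilon uv^\dagger$, where $0<\epsilon\le\delta$ and $u,v$ are independent uniform unit vectors. For any $k$-frame $V$, the only nonzero singular value of $XV$ is $\epsilon s$, with $s^2\eqd{\rm Beta}[\beta k/2,\beta(N-k)/2]$. Thus $f_k$ is constant, and so equals $L_k$. By Proposition \ref{flight}, $L_k=\langle\log|\xi+\epsilon sb\eta|\rangle$, where $b^2\eqd{\rm Beta}[m/2,\beta(k-1)/2]$ is independent of $s$.

Write $(x)_p=x(x+1)\cdots(x+p-1)$. In $\R^m\setminus\{0\}$ we have $\Delta^p\log r=-\frac124^p(p-1)!\,(1-m/2)_p\,r^{-2p}$ for $p\ge1$. The classical Pizzetti series $\sum_p\rho^{2p}\Delta^p/(4^pp!\,(m/2)_p)$ for a spherical mean then gives
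$$
\langle\log|\xi+\rho\eta|\rangle=-\sum_{p\ge1}\frac{(1-m/2)_p}{2p\,(m/2)_p}\rho^{2p},\qquad0\le\rho<1 .
$$
Inserting the moments of $s^2$ and $b^2$, we find
$$
L_k=-\sum_{p\ge1}\frac{\alpha_k(p)}{2p\,(\beta N/2)_p^2}\,\epsilon^{2p},\qquad\alpha_k(p)=(1-m_k/2)_p\,(\beta k/2)_p .
$$
Hence $\sum_kw_k\alpha_k(p)=0$ for all $p\ge1$.

If $m_k$ is even, $\alpha_k(p)$ is nonzero exactly when $p<m_k/2$. If $m_k$ is odd, then $\beta=1$ and $\alpha_k(p)\sim C_k\Gamma(p)^2p^{k-(N-1)/2}$ with $C_k\ne0$. These growth rates are distinct, so letting $p\to\infty$ shows that $w_k=0$ for odd $m_k$. Taking $p=m_k/2-1$ for the even values $m_k\ge4$, in decreasing order, eliminates the remaining coefficients with $m_k\neq2$.
\end{proof}

\section{The Gaussian case}\label{s5}

By (\ref{main}), the sum $L_{N-1}$ for $X=G/c$ is bounded by an average over the rare event $\|G\|>c$. This explains why its expansion in powers of $1/c$ is zero. We now compute it exactly.

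\begin{proposition}\label{gauss}
Let $N\ge2$, $c>0$, and let $G$ be a real standard Gaussian $N\times N$ matrix. For products of the matrices $I_N+G/c$, the sum $\Lambda(c)=\mu_1+\cdots+\mu_{N-1}$ is given by
\begin{equation}\label{G}
\Lambda(c)=\int_c^\infty\sum_{q=0}^{N-2}\frac{r^{2q-1}}{q!}\Big((N-1-q)e^{-r^2}+r^{2-N}e^{-r^2/2}\,\Gamma_N(r)\Big)dr,
\end{equation}
where $\Gamma_N(r)=\int_0^rx^{N-1}e^{-x^2/2}\,dx$. In particular, for fixed $N$,
\begin{equation}\label{Gas}
\Lambda(c)\mathop{\sim}_{c\to\infty}\frac{2^{N/2-1}\Gamma(N/2)}{(N-2)!}\,c^{N-4}e^{-c^2/2}.
\end{equation}
\end{proposition}

\begin{proof}
Put $k=N-1$, let $g_j$ be the columns of $G$, and define the symmetric function
$$
F(\sigma_1,\dots,\sigma_k)=\big\langle\log\Vol[e_1+\sigma_1g_1,\dots,e_k+\sigma_kg_k]\big\rangle .
$$
Since $f_k$ is constant, (\ref{sand}) gives $\Lambda(c)=F(1/c,\dots,1/c)$. For $x\in\R^2$ and a standard Gaussian vector $g\in\R^2$, (\ref{Newton}) implies
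$$
\sigma\partial_\sigma\langle\log|x+\sigma g|\rangle=\Pr(\sigma|g|>|x|)=e^{-|x|^2/2\sigma^2}.
$$
Condition on the first $k-1$ columns, and let $\Pi$ project onto their orthogonal complement, which is two-dimensional. Then
\begin{equation}\label{dF}
\sigma_k\partial_{\sigma_k}F=\big\langle e^{-|\Pi e_k|^2/2\sigma_k^2}\big\rangle .
\end{equation}
This is continuous on $(0,\infty)^k$, by bounded convergence. So by symmetry and the chain rule,
\begin{equation}\label{dL}
-c\Lambda'(c)=k\,\big\langle e^{-c^2|\Pi e_k|^2/2}\big\rangle .
\end{equation}

We next convert (\ref{dL}) into a mean volume. Write $Y=[Y',y_k]$ for the $N\times k$ matrix with columns $ce_j+g_j$, and let $\varphi$ be the standard Gaussian density on $\R^N$. A Gaussian integration shows that
\begin{equation}\label{KR}
\big\langle e^{-c^2|\Pi e_k|^2/2}\big\rangle=2\pi\int_{\R^{k-1}}\big\langle\varphi(Y'x-ce_k)\Vol Y'\big\rangle\,dx .
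\end{equation}
The integrand is the density of $y_k-Y'x$ at zero, multiplied by the conditional mean of $\Vol Y'$ given that this vector is zero.

Put $\ell=(1+|x|^2)^{1/2}$ and $v=(-x,1)/\ell$, so that $y_k-Y'x=\ell\,Yv$. The vector $Yv$ is Gaussian, with identity covariance and a mean of length $c$. The density in question is therefore $(2\pi\ell^2)^{-N/2}e^{-c^2/2}$. Let $S$ be a frame spanning $v^\perp\subset\R^k$. Then $YS$ is independent of $Yv$, and $\Vol(YS)\eqd\Vol Y'$. When $Yv=0$ we have $Y=YSS^T$. The first $k-1$ columns of $S^T$ have determinant $\pm1/\ell$, so in this case $\Vol Y'=\Vol(YS)/\ell$.

Thus (\ref{KR}) equals $e^{-c^2/2}\langle\Vol Y'\rangle$ times a constant independent of $c$, and the constant is determined by setting $c=0$. With $t=c^2/2$, we obtain
\begin{equation}\label{M}
-c\Lambda'(c)=(N-1)e^{-t}M(t),\qquad M(t)=\frac{\langle\Vol Y'\rangle}{\langle\Vol Y'\rangle|_{c=0}} .
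\end{equation}
For $N=2$ the matrix $Y'$ is empty, and (\ref{M}) follows directly from (\ref{dL}) with $M=1$.

Constantine's formula for the moments of a noncentral Wishart determinant \cite{Co}, \cite[Th.~10.3.7]{Mu}, together with the value of a zonal polynomial at the identity \cite[Ch.~VII.2]{Ma}, gives
\begin{equation}\label{ser}
M(t)={}_1F_1\Big(-\frac12;\frac N2;-tI_{N-2}\Big)
=\sum_\kappa\frac{[-1/2]_\kappa\,[(N-2)/2]_\kappa}{[N/2]_\kappa}\,\frac{(-4t)^{|\kappa|}}{j_\kappa}.
\end{equation}
The sum is over partitions with at most $N-2$ parts, $[x]_\kappa=\prod_i(x-(i-1)/2)_{\kappa_i}$, and $j_\kappa$ is the product of the hook lengths of $(2\kappa_1,2\kappa_2,\dots)$.

The factor $(-1)_{\kappa_2}$ in $[-1/2]_\kappa$ vanishes for $\kappa_2\ge2$. So, apart from the empty partition, only the hooks $\kappa=(p+1,1^q)$ with $p\ge0$ and $0\le q\le N-3$ contribute. For these,
\begin{gather*}
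[-1/2]_\kappa=\Big(-\frac12\Big)^{q+1}\frac{(2p)!\,(q+1)!}{4^p\,p!},\qquad
\frac{[(N-2)/2]_\kappa}{[N/2]_\kappa}=\frac{(N-1-q)(N-2-q)}{(N-1)(N+2p)},\\
j_\kappa=(2p+q+1)(2p+q+2)\,(2p)!\,q!\,(q+1)! .
\end{gather*}
Set $w_{p,q}=(-t)^p(2t)^q/(p!\,q!)$. Including the vanishing terms with $q=N-2$, and then using partial fractions, we find
\begin{align*}
(N-1)(M(t)-1)&=2t\sum_{p\ge0}\sum_{q=0}^{N-2}w_{p,q}\,\frac{(N-1-q)(N-2-q)}{(N+2p)(2p+q+1)(2p+q+2)}\\
&=2t\sum_{p\ge0}\sum_{q=0}^{N-2}w_{p,q}\Big(\frac1{N+2p}+\frac{N-2-q}{2p+q+1}-\frac{N-1-q}{2p+q+2}\Big).
\end{align*}
For the second fraction use $2t\,w_{p,q}=(q+1)w_{p,q+1}$, and for the third use $-2t\,w_{p,q}=2(p+1)w_{p+1,q}$. After shifting the indices, these two contribute to each $w_{p,q}$ with $(p,q)\ne(0,0)$ and $q\le N-2$ the coefficient
$$
(N-1-q)\frac{q}{2p+q}+(N-1-q)\frac{2p}{2p+q}=N-1-q .
$$
For the first fraction use $2t\sum_p(-t)^p/(p!\,(N+2p))=c^{2-N}\Gamma_N(c)$. Altogether,
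$$
(N-1)M(t)=\sum_{q=0}^{N-2}\frac{c^{2q}}{q!}\Big((N-1-q)e^{-c^2/2}+c^{2-N}\Gamma_N(c)\Big).
$$
By (\ref{main}), $\Lambda(c)\to0$ as $c\to\infty$, so integrating (\ref{M}) gives (\ref{G}). For large $r$, the integrand in (\ref{G}) is dominated by its second term with $q=N-2$, and $\Gamma_N(r)\to2^{N/2-1}\Gamma(N/2)$. This gives (\ref{Gas}).
\end{proof}

\begin{remark}
For $N=2$ we have $\Gamma_2(r)=1-e^{-r^2/2}$, so the integrand in (\ref{G}) is $e^{-r^2/2}/r$, in agreement with (\ref{ZD}). By \cite[Th.~1]{BQ}, replacing $I_N$ by an ergodic orthogonal cocycle independent of the Gaussian noise leaves the exponents unchanged. Hence (\ref{G}) and (\ref{Gas}) hold for these cocycles too, whereas the expansion in \cite[Th.~2]{BQ} gives the bound $O(c^{-4}\log^4c)$ for this sum.
\end{remark}

\begin{remark}
Consider $I_N+X/c$, where $X$ has Gaussian rows with standard deviations in $[\sigma_-,\sigma_+]$. After transposition the noise is $G\Sigma^{1/2}/c$, with $\Sigma$ the diagonal matrix of variances. Then $f_{N-1}(V)$ is the value of $F$ at the singular values of $\Sigma^{1/2}V/c$, which lie in $[\sigma_-/c,\sigma_+/c]$. Since $F$ is increasing in each variable by (\ref{dF}), it follows from (\ref{sand}) that
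$$
\Lambda(c/\sigma_-)\le\mu_1+\cdots+\mu_{N-1}\le\Lambda(c/\sigma_+).
$$
\end{remark}

\end{document}
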